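# Polygonal Alias-Free Frequency Windows for Fourier Filter Parametrization Exist Exactly for Rotation Orders Dividing Eight

Claude

*Autonomous unpublished manuscript*

**Abstract.** F-Conv rotates a convolution filter by expanding it in a Fourier series whose frequencies fill a centered square. This choice is free of aliasing at multiples of 90°, but not at 45°. We ask whether another bounded frequency window of comparable simplicity removes aliasing at all $t$ orientations of a cyclic rotation group. We prove that a polygonal window, or even one of finite perimeter, does so if and only if $t$ divides 8. For $t=8$ we give an explicit window made of an octagon and eight small polygons. On $p\times p$ filters with $p$ odd, its aliasing energy is $O(1/p)$, while that of the square stays bounded away from zero. When 3 divides $t$, any bounded alias-free window must have a boundary of lower box dimension at least $3/2$. For just two orientations $0$ and $\theta$, a polygonal window exists if and only if $1,\cos\theta,\sin\theta$ are linearly dependent over the rationals.

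## 1 Introduction

Local image structures occur in many orientations. Rotation equivariant networks exploit this by sharing one filter among several rotated copies [2]. The pixel grid is preserved only by quarter turns, so finer rotations are usually obtained by expanding the filter in continuous basis functions, rotating these, and sampling again [3], [4], [5].

F-Conv, introduced by Xie, Zhao, Xu and Meng [1], uses the discrete Fourier basis for this purpose. Its key observation is that the frequencies of a $p\times p$ filter are determined only modulo $p$. All choices of representatives agree on the grid, but they behave differently after rotation. F-Conv takes the smallest representatives, which fill a centered square. The method was run with $t=8$, $12$ and $24$ orientations.

The square reduces aliasing without removing it. Under a 45° rotation, its corners fold onto other frequencies. The rotated unit impulse then acquires off-center energy of about $0.34$, and enlarging the filter does not help. This suggests a question. *Can the representatives be chosen, by a rule about as simple as the square, so that aliasing disappears at every orientation the network uses?*

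We answer this question for every $t$. The contributions are as follows.

1) We construct an explicit polygonal frequency window that is alias-free at all multiples of 45°. It gives a real basis with zero representation error for every odd filter size. For $5\times5$ filters it moves four frequencies and lowers the aliasing energy from $0.344$ to $0.014$.

2) We prove that no bounded window of finite perimeter is alias-free at three pairwise incommensurable orientations. This excludes every $t$ that does not divide 8. When $3\mid t$, in particular for $t=12$ and $24$, the boundary of any bounded alias-free window has lower box dimension at least $3/2$.

3) We determine all angles $\theta$ for which a polygonal window is alias-free at both $0$ and $\theta$. They form a countable set, and all other angles are excluded by a parity obstruction.

Section 2 reviews earlier work. Section 3 introduces frequency windows and the proposed window. Section 4 states the limits of the approach in the continuous and discrete domains. Section 5 gives a numerical example, and Section 6 concludes. The proofs are in the supplementary material that follows.

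## 2 Related Work and Prior Knowledge

### 2.1 Filter Parametrization

Harmonic parametrizations control aliasing by discarding high angular frequencies [3], [4], and PDO-eConv uses a small family of differential stencils [5]. Karras et al. [6] low-pass filter an image before and after rotating it. These methods give up degrees of freedom. F-Conv [1] keeps a full Fourier basis and accepts some aliasing. We ask when a full basis is compatible with no aliasing.

### 2.2 Common Fundamental Domains

As Section 3 explains, an alias-free window is a set that tiles the plane with several rotated copies of $\mathbb Z^2$. Asking this for all rotations is the Steinhaus problem, which has no bounded measurable solution [7].

For finitely many lattices of equal covolume, Kolountzakis [8] constructed a measurable common tile when the dual lattices have a direct sum. Han and Wang [9] removed that assumption for two lattices. Grepstad and Kolountzakis [10] then obtained a bounded tile for two lattices (see also [11]). Loukaki and Spyridakis [12] treated three commensurable lattices.

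Less is known about the shape of such tiles. The theorem of [10] has been quoted with a polytopal tile [13], but its current version asserts only measurability. Etkind, Grepstad, Kolountzakis and Lev [14] showed that the underlying equidecomposition theorem can fail for polytopal pieces. For 45°, Elser found a tile with eightfold symmetry by an infinite fractal construction [15]. To our knowledge, neither the set of angles admitting a polygonal tile nor any perimeter or dimension obstruction for three rotations was known.

Our proofs borrow several ideas:

- Sorting a boundary by tangent direction goes back to Hadwiger and Glur [16].
- Lemma 1 is a form of the Sah–Arnoux–Fathi invariant, or flux, of interval exchanges (see [17]).
- The cancellation argument in part E is Zylev's [18].
- Passing from a dissection to a common tile, and lifting to a higher-dimensional lattice, are standard and appear in [10].

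### 2.3 Prior Knowledge about Perimeter

We identify $\mathbb R^2$ with $\mathbb C$. We write $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$, $z\times z'=\operatorname{Im}(\bar zz')$ and $e(s)=e^{2\pi is}$, and $|E|$ denotes area. A set is *polygonal* if it is a finite union of triangles. Null sets are ignored in tilings.

A bounded measurable set $E$ has *finite perimeter* if the gradient $D1_E$ is a finite measure. Equivalently, $|E\triangle(E+h)|=O(|h|)$. We use the following facts [19, Chs. 2–3], where $ds$ denotes length.

- **(F1)** $D1_E=i\tau\,ds$ on a countably rectifiable set $\Sigma$ of finite length, the reduced boundary. Here $\tau$ is its positively oriented unit tangent, and Green's formula holds on $\Sigma$.
- **(F2)** Two rectifiable sets have the same tangent line at $ds$-almost every common point.
- **(F3)** For a real linear form $q$ and a measurable $Y\subset\Sigma$, the image of $q(\tau)\,ds|_Y$ under $q$ has an integer-valued density (the area formula).
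- **(F4)** A sequence of sets in a fixed disk with bounded perimeters has a subsequence converging in $L^1$ to a set of finite perimeter.

## 3 Frequency Window Framework

**Fourier bases.** Take mesh size 1 and odd filter size $p$. A *frequency set* is a complete system $K\subset\mathbb Z^2$ of residues modulo $p\mathbb Z^2$. Every $p\times p$ filter is then the restriction to the grid of a unique function

$$\varphi(x)=\sum_{k\in K}c_k\,e(\langle k,x\rangle/p).$$

If $K=-K$, real filters have real expansions in cosines and sines. F-Conv takes $K=\mathbb Z^2\cap pQ$ with $Q=[-\frac12,\frac12]^2$, and multiplies by a radial mask that we omit. A rotated filter consists of samples of $\varphi$ on the self-dual lattice

$$L_\theta=e^{i\theta}\mathbb Z[i].$$

**Aliasing energy.** The unit impulse is represented by $\kappa_K(x)=p^{-2}\sum_{k\in K}e(\langle k,x\rangle/p)$. A rotation should leave the impulse unchanged, so we define

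$$\mathcal E_\theta(K)=\sum_{x\in L_\theta,\ 0<|x|\le p/2}|\kappa_K(x)|^2 .$$

The values $\kappa_K(x)$ in this sum are also the correlations between rows of the rotated, normalized Fourier matrix at pixels with displacement $x$.

**Frequency windows.** A *window* is a bounded measurable set $E$ of area 1. It describes the shape of $K/p$ for large $p$. Put

$$\kappa_E(x)=\int_Ee(\langle\xi,x\rangle)\,d\xi,\qquad N_\theta(\xi)=\sum_{\lambda\in L_\theta}1_E(\xi+\lambda).$$

The Fourier coefficients of $N_\theta$ are the values of $\kappa_E$ on $L_\theta$, so Parseval's identity gives the following.

**Remark 1.** *For every window $E$ and every angle $\theta$,*

$$\sum_{x\in L_\theta\setminus\{0\}}|\kappa_E(x)|^2=\int_{\mathbb C/L_\theta}(N_\theta-1)^2 .\tag{1}$$

We call $E$ *alias-free at $\theta$* if (1) vanishes, that is, if $E$ tiles the plane with $L_\theta$. The map from coefficients in $L^2(E)$ to samples on $L_\theta$ is then unitary.

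**Proposed window.** Let $r=1/\sqrt2$, and consider the regular octagon

$$O=\{(x,y):|x|,|y|\le\tfrac12,\ |x|+|y|\le r\}.$$

Modulo $L_{\pi/4}$, the four corners of $Q$ fold disjointly into $O$. So $N_{\pi/4}$ takes each of the values 0 and 2 on an area $3-2\sqrt2$, and (1) equals $6-4\sqrt2\approx0.343$ for the square.

We keep $O$ and relocate the corners. With $W_1,\dots,W_4$ as in Table 1, let

$$E_8=O\cup\bigcup_{j=1}^4\big(W_j\cup(-W_j)\big).$$

*Table 1. The polygons of $E_8$. The last two columns are used in the proof.*

| | Vertices | $L_0$-move | $L_{\pi/4}$-move |
|---|---|---|---|
| $W_1$ | $(r+\frac12,\frac12)$, $(2r,\frac12)$, $(1+\frac r2,1-\frac r2)$ | $z-(1,0)$ | $z-(r,r)$ |
| $W_2$ | $(r+\frac12,-\frac12)$, $(\frac32,r-\frac32)$, $(\frac32,-r)$, $(2r,-\frac12)$ | $z+(-1,1)$ | $(3r,-r)-z$ |
| $W_3$ | $(\frac12,r+\frac12)$, $(1-\frac r2,1+\frac r2)$, $(\frac{3r-1}2,\frac{3r+1}2)$, $(\frac12,3r-\frac12)$ | $(1,2)-z$ | $z-(0,2r)$ |
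| $W_4$ | $(\frac32,3r-\frac32)$, $(\frac{3r+1}2,\frac{3r-1}2)$, $(\frac32,r)$ | $(2,1)-z$ | $(3r,r)-z$ |

This window satisfies $E_8=-E_8$, contains the Nyquist disk $|\xi|\le\frac12$, and lies in $|\xi|<1.7$.

**Theorem 1.** *The window $E_8$ is alias-free at every multiple of $\pi/4$. For every odd $p$, the set $\mathbb Z^2\cap pE_8$ is a frequency set.*

Unlike the square, $E_8$ has no quarter-turn symmetry. This is unavoidable.

**Remark 2.** *No polygonal window that is alias-free at $0$ and $\pi/4$ is invariant under the quarter turn $z\mapsto iz$. In particular, no polygonal tile of $\mathbb Z^2$ has the eightfold symmetry of Elser's tile.*

## 4 Limits of Alias-Free Parametrization

### 4.1 Windows in the Continuous Domain

We begin with two orientations.

**Theorem 2.** *A polygonal window that is alias-free at $0$ and $\theta$ exists if and only if $1,\cos\theta,\sin\theta$ are linearly dependent over $\mathbb Q$.*

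For example, 30° and 45° are possible, while 15° and 22.5° are not. Any two of the orientations 0°, 30°, 60° can therefore be served by a polygonal window. The next result shows that all three cannot, even with curved edges or infinitely many pieces of finite total perimeter.

Call $\theta$ and $\theta'$ *incommensurable* if $e^{i(\theta-\theta')}\notin\mathbb Q(i)$, or equivalently if $L_\theta\cap L_{\theta'}=\{0\}$.

**Theorem 3.** *No window of finite perimeter is alias-free at three pairwise incommensurable angles.*

**Corollary 1.** *For an integer $t\ge1$, the following are equivalent:*

*(a) some polygonal window is alias-free at all multiples of $2\pi/t$;*

*(b) some window of finite perimeter is alias-free at all multiples of $2\pi/t$;*

*(c) $t$ divides 8.*

Theorem 1 gives (c)⇒(a), and (a)⇒(b) is clear. Suppose $t\nmid8$, so that $m=\operatorname{lcm}(4,t)\ge12$. Since $L_{\theta+\pi/2}=L_\theta$, a window as in (b) is alias-free at $0$, $2\pi/m$ and $4\pi/m$. These angles are pairwise incommensurable, because the only roots of unity in $\mathbb Q(i)$ are $\pm1,\pm i$. This contradicts Theorem 3.

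For the groups of order 12 and 24 used in [1], the failure is by a power.

**Theorem 4.** *Let $E$ be a window contained in $\{|\xi|\le R-1\}$ that is alias-free at $0$, $2\pi/3$ and $4\pi/3$. Then*

$$|E\triangle(E+h)|\ \ge\ \frac{|h|^{1/2}}{57R^2}\qquad\text{for all }|h|\le1 .\tag{2}$$

*Consequently, the boundary of $E$ has lower box dimension at least $3/2$.*

By Plancherel's identity, the left side of (2) equals $\int|\kappa_E(x)|^2\,|e(\langle h,x\rangle)-1|^2dx$. It is $O(|h|)$ for the sinc kernel of the square. In this sense, Theorems 3 and 4 say that the interpolation kernel of such a window must have heavier tails than sinc.

### 4.2 Frequency Sets in the Discrete Domain

Consider frequency sets $K_p$ indexed by infinitely many odd $p$. We call the family *regular* if, for some constant $C$, each $K_p$ lies in $\{|k|\le Cp\}$ and is joined to its complement by at most $Cp$ edges of the grid $\mathbb Z^2$. The F-Conv family is regular.

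**Theorem 5.** *As $p\to\infty$ through odd integers, the following hold.*

*(a) The F-Conv sets satisfy $\liminf\mathcal E_{\pi/4}(K_p)\ge6-4\sqrt2$.*

*(b) The sets $K_p=\mathbb Z^2\cap pE_8$ form a regular family with $\mathcal E_\theta(K_p)=O(1/p)$ at all multiples $\theta$ of $\pi/4$.*

*(c) If $t\nmid8$, every regular family satisfies $\liminf\max_j\mathcal E_{2\pi j/t}(K_p)>0$.*

## 5 Numerical Example

We take $p=5$, the F-Conv filter size in the super-resolution experiments of [1]. The window $E_8$ keeps 21 of the 25 frequencies. It replaces $\pm(2,2)$ by $\pm(7,-3)$, and $\pm(-2,2)$ by $\pm(3,7)$. Table 2 evaluates $\kappa_K$ directly on $L_{\pi/4}$.

*Table 2. Off-center values of the unit impulse rotated by 45°. Each point stands for its four quarter-turn images. The ideal value is 0.*

| | $(r,r)$ | $(0,2r)$ | $(2r,2r)$ | $(r,3r)$ | $(3r,r)$ | $\mathcal E_{\pi/4}$ |
|---|---|---|---|---|---|---|
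| Square | 0.137 | −0.248 | 0.062 | 0.028 | 0.028 | 0.344 |
| $E_8$ | −0.012 | 0.024 | 0.020 | −0.032 | −0.036 | **0.014** |

The aliasing energy falls by a factor of about 25 with the same number of parameters. The cost is that the relocated frequencies are higher, which can enlarge the derivative constants in the equivariance bound of [1]. We have not trained networks and make no claim about task performance.

## 6 Conclusion

The freedom to choose frequencies modulo the grid, on which F-Conv rests, can remove aliasing at eight equally spaced orientations with a simple polygonal window. For a rotation order that does not divide 8, no bounded window of finite perimeter can do so. When the order is a multiple of 3, any bounded alias-free window has a fractal boundary.

We have not shown that a bounded alias-free window exists for $t=12$, nor that the dimension bound $3/2$ is sharp. It would also be interesting to know whether a bound above 1 holds for $t=16$.

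## Supplementary Material

### A. Proofs of Theorem 1 and Remark 2

Write $L=L_0$ and $M=L_{\pi/4}=\{(ar,br):a,b\in\mathbb Z,\ a\equiv b \bmod 2\}$.

**Theorem 1.** The translates $O+L$ do not overlap. Their holes are the $L$-translates of the diamond $|x-\frac12|+|y-\frac12|\le1-r$. The left half of this diamond is the triangle with vertices

$$a_1=(r-\tfrac12,\tfrac12),\qquad a_2=(\tfrac12,r-\tfrac12),\qquad a_3=(\tfrac12,\tfrac32-r).$$

The right half is its image under $z\mapsto(1,1)-z$. Mark the following points:

- $a_4=(\frac r2,1-\frac r2)$ on $a_1a_3$;
- $a_5=(\frac12,1-r)$ and $a_6=(\frac12,\frac52-3r)$ on $a_2a_3$;
- $a_7=(2r-1,\frac12)$ and $a_8=(\frac{3-3r}2,\frac{3-3r}2)$ on $a_4a_5$.

The segments $a_4a_5$, $a_1a_7$ and $a_6a_8$ cut the triangle into four cells:

$$a_1a_7a_4,\qquad a_1a_2a_5a_7,\qquad a_3a_4a_8a_6,\qquad a_6a_8a_5.$$

These are the images of $W_1,W_2,W_3,W_4$ under their $L_0$-moves. Hence the eight polygons $\pm W_j$ fill the hole exactly once modulo $L$, and $E_8$ tiles with $L$.

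The reflection $(x,y)\mapsto r(x+y,x-y)$ preserves $O$ and exchanges $L$ and $M$. Substituting the vertices shows that it maps the four cells to the images of $W_1,W_3,W_2,W_4$, in that order, under their $L_{\pi/4}$-moves. Hence $E_8$ tiles with $M$.

The edges of $O$ and of the cells lie on the lines

$$x=\pm\tfrac12,\quad y=\pm\tfrac12,\quad \pm x\pm y=r,\quad y-x=1-r,\quad x+y=3-3r,\quad r(x-y+\tfrac32)=\tfrac32-y .$$

For odd $p$, none of these lines meets $p^{-1}\mathbb Z^2$, and this set is invariant under $z\mapsto\pm z+\lambda$ for $\lambda\in L$. Each of its points therefore avoids all edges of the tiling $E_8+L$ and is covered exactly once. So $\mathbb Z^2\cap pE_8$ is a frequency set. ∎

**Remark 2.** Suppose $E=iE$ is polygonal and tiles with $L$ and $M$. Let $\alpha(z)$ be the total angle that $E$ occupies at $z$. It lies in $\pi\mathbb Z$ for all but finitely many $z$, and it sums to $2\pi$ over each coset of $L$ or $M$.

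Put $c=(1+i)/2$. Multiplication by $i$ acts freely on $\Omega=c+L+M$, because $0\notin\Omega$. Sum $\alpha$ modulo $\pi$ over one point from each orbit, and group the terms by cosets of $L$. An orbit of cosets whose stabilizer has order $k$ contributes $2\pi/k$. So only cosets fixed by $i$ matter, and each contributes $\pi/2$. The fixed cosets are $L$ and $c+L$, and only the second lies in $\Omega$. The sum is therefore $\pi/2$.

Now group by cosets of $M$. The fixed cosets are $M$ and $e^{i\pi/4}c+M$. Neither lies in $\Omega$, since $1$ and $e^{i\pi/4}$ are independent over $\mathbb Q(i)$. The sum is therefore $0$, a contradiction. ∎

### B. Boundary Moments and a Flux Lemma

Let $E$ be a window of finite perimeter. On $\Sigma$ write $\tau=\varepsilon u$, with $\varepsilon=\pm1$ and $\arg u\in[0,\pi)$. Thus $u$ records the tangent line. For a Borel set $U$ of directions, define

$$P(U)=\int_{\{u\in U\}}z\,\tau\,ds,\qquad S(U)=\int_{\{u\in U\}}z\,\bar\tau\,ds .$$

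These are complex measures with total masses $\oint z\,dz$ and $\oint z\,d\bar z$. By their definition and Green's formula,

$$dS=\bar u^2\,dP,\qquad P(\text{all})=0,\qquad S(\text{all})=-2i.\tag{3}$$

Suppose $E$ tiles with a lattice $L$, so that $\sum_{\lambda\in L}D1_{E-\lambda}=0$. By (F1) and (F2), for almost every $z\in\Sigma$ the finitely many points of $\Sigma\cap(z+L)$ share the same $u$, and their signs $\varepsilon$ sum to zero. Pair the positive points with the negative ones in lexicographic order. Up to null sets, this gives a measurable bijection

$$\sigma_L:\{\varepsilon=1\}\to\{\varepsilon=-1\}.$$

It uses finitely many translations from $L$, and it preserves $ds$ and $u$.

If $E$ also tiles with $M$, put $T=\sigma_M^{-1}\sigma_L$. This map preserves $ds$, $u$ and the set $X=\{\varepsilon=1,\ u\in U\}$. We have

$$Tz-z=\lambda(z)+\mu(z),\qquad \lambda(z)=\sigma_Lz-z\in L,\qquad \mu(z)=Tz-\sigma_Lz\in M.$$

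Changing variables by $\sigma_L$ and by $T$ gives

$$P(U)=-\int_X\lambda u\,ds=\int_X\mu u\,ds,\qquad S(U)=-\int_X\lambda\bar u\,ds=\int_X\mu\bar u\,ds.\tag{4}$$

**Lemma 1.** *Let $T:X\to X$ preserve a finite signed measure $\nu$. Let $x:X\to\mathbb R$ be measurable with*

$$x\circ T-x=aj+bj',$$

*where $a/b$ is irrational and $j,j'$ are bounded measurable integer-valued functions. Suppose that, for every measurable $Y\subset X$, the image of $\nu|_Y$ under $x$ has an integer-valued density. Then $\int j\,d\nu\in b\mathbb Z$.*

*Proof.* For continuous $b$-periodic $\phi$, let

$$J(\phi)=\int_X\sum_{0\le n<j}\phi(x+na)\,d\nu ,$$

where for $j<0$ the sum means $-\sum_{j\le n<0}$. Splitting $X$ according to the value of $j$ shows that $J$ is a signed measure on $\mathbb R/b\mathbb Z$ with an integer-valued density. By telescoping,

$$J\big(\phi(\cdot+a)-\phi\big)=\int_X\big(\phi(x\circ T)-\phi(x)\big)\,d\nu=0 .$$

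The density is thus invariant under an irrational rotation, so it is a constant integer. Take $\phi=1$. ∎

### C. Proof of Theorem 3

We first show that if $E$ is alias-free at two incommensurable angles $\theta_1,\theta_2$, then

$$4P(U)\in L_{\theta_1+\theta_2}\quad\text{for every }U.\tag{5}$$

Rotating the plane by an angle $\beta$ multiplies $\int z\,dz$ by $e^{2i\beta}$. We may therefore assume $\theta_1+\theta_2=0$. The two lattices are then $L=v\mathbb Z[i]$ and $M=\bar v\mathbb Z[i]$, where $v=a+ib$ has modulus 1. Since $v/\bar v\notin\mathbb Q(i)$, the ratio $a/b$ is irrational.

Write $\lambda=vm$ and $\mu=\bar vn$, where $m,n$ take values in $\mathbb Z[i]$. Then

$$Tz-z=ak+bl,\qquad k=m+n,\quad l=i(m-n).$$

Since $k=\bar v\lambda+v\mu$, equation (4) gives

$$\int_Xku\,ds=2ib\,P(U),\qquad\int_Xk\bar u\,ds=2ib\,S(U).$$

Fix a nonzero $\ell\in\mathbb Z[i]$ and put $q(z)=\langle\ell,z\rangle$. Apply Lemma 1 with $x=q$, $\nu=q(u)\,ds$, $j=q(k)$ and $j'=q(l)$. Its density hypothesis is (F3). Using

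$$q(k)\,q(u)=\tfrac12\operatorname{Re}\big(\bar\ell^{\,2}ku+|\ell|^2k\bar u\big),$$

we obtain

$$\operatorname{Im}\big(\bar\ell^{\,2}P(U)+|\ell|^2S(U)\big)\in\mathbb Z .$$

Subtracting the same relation for $i\ell$ gives $\operatorname{Im}(2\bar\ell^{\,2}P(U))\in\mathbb Z$. The choices $\ell=1$ and $\ell=1+i$ prove (5).

Now let $E$ be alias-free at pairwise incommensurable angles $\theta_1,\theta_2,\theta_3$. By (5),

$$4P(U)\in e^{i\theta_1}(L_{\theta_2}\cap L_{\theta_3})=\{0\}$$

for every $U$. So the measure $P$ vanishes, and then $S$ vanishes because $dS=\bar u^2dP$. This contradicts $S(\text{all})=-2i$. ∎

### D. Proof of Theorem 2: Necessity

Suppose that $1,\cos\theta,\sin\theta$ are independent over $\mathbb Q$. Put $w=e^{i\theta}$, $L=\mathbb Z[i]$, $M=wL$ and $G=L\oplus M$. Assume that a polygonal window tiles with both $L$ and $M$.

For elements $g=m+wn$ and $g'=m'+wn'$ of $G$,

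$$g\times g'=m\times m'+n\times n'-\operatorname{Im}(\bar wc),\qquad c=m\bar n'-m'\bar n\in\mathbb Z[i].$$

By independence, $c=0$ whenever $g$ and $g'$ are parallel. In particular, no nonzero vector of $L$ is parallel to a nonzero vector of $M$. A subgroup of $G$ of rank at least 3 meets both $L$ and $M$ nontrivially. Hence $G_u=G\cap\mathbb Ru$ has rank at most 2 for every $u$.

Fix an edge direction $u$, take $U=\{u\}$, and write $P_u,S_u$ for the two moments. We claim that

$$P_u\in w\mathbb Z[i],\qquad S_u\in2i\mathbb Z.\tag{6}$$

The set $X$ lies on finitely many lines parallel to $u$. Translate each line by a vector of $G$, in such a way that lines which are $G$-translates of each other come to coincide. Let $\gamma(z)$ be the vector used for the line through $z$, and put $y(z)=z+\gamma(z)$. Then

$$d=y\circ T-y=\lambda+\mu+\gamma\circ T-\gamma$$

takes finitely many values, all in $G_u$. Because $T$ preserves $ds$, we have $\int_Xd\,ds=0$. For the same reason, the $L$-component of $d$ has the same integral as $\lambda$.

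If $G_u$ has rank at most 1, then $d=jg$ for a fixed $g$ and an integer function $j$ with $\int j\,ds=0$. So $\int\lambda\,ds=0$, and $P_u=S_u=0$ by (4).

Otherwise, let $g=au=m+wn$ and $g'=bu=m'+wn'$ be a basis of $G_u$, so that $a/b$ is irrational. Write $d=jg+j'g'$. Lemma 1, with $x=\langle u,y\rangle$ and $\nu=ds$, gives $\int j\,ds=Nb$ for an integer $N$. Then $\int j'\,ds=-Na$, and so $\int\lambda\,ds=N(bm-am')$. By (4) and $c=0$,

$$P_u=-N(g'm-gm')=-Nw(mn'-m'n),$$

$$S_u=-N(\bar g'm-\bar gm')=-N(m\bar m'-\bar mm'+\bar wc)=2iN\,(m\times m').$$

This proves (6).

Write $S_u=2ik_u$. By (3), the Gaussian integer $\bar wP_u$ has norm $4k_u^2$, so it is divisible by 2. Thus $\bar wP_u=2(x_u+iy_u)$ with integers satisfying $x_u^2+y_u^2=k_u^2$. It follows that

$$k_u\equiv x_u+y_u\pmod2 .$$

But summing over the finitely many edge directions, (3) gives $\sum k_u=-1$ and $\sum x_u=\sum y_u=0$. This is a contradiction. ∎

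### E. Proof of Theorem 2: Sufficiency

Let $w,L,M$ be as in part D, and put $G=L+M$.

If $w\in\mathbb Q(i)$, then $G$ is a lattice in which $L$ and $M$ have the same finite index. Two subgroups of equal finite index have a common system of coset representatives [20]. The translates of a fundamental parallelogram of $G$ by these representatives form the required window.

Now let $w\notin\mathbb Q(i)$. Then $G$ has rank 4. Being non-discrete and invariant under multiplication by $i$, it is dense. Choose integers $\alpha,\beta,\gamma$ with greatest common divisor 1 such that

$$\gamma+\alpha\cos\theta+\beta\sin\theta=0.$$

**A signed dissection.** Let $\mathcal P$ be the group of integer combinations of indicators of polygons, modulo null functions and the relations $1_C=1_{C+g}$ for $g\in G$. For $g,h\in G$, let $[g,h]\in\mathcal P$ be the parallelogram spanned by $g$ and $h$, taken with the sign of $g\times h$.

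This symbol is antisymmetric and vanishes on parallel vectors. It is also additive. Indeed, translate the parallelogram of $[g',h]$ by $g$ and compare oriented boundaries. The combination $[g,h]+[g',h]-[g+g',h]$ is then the signed triangle $(0,g,g+g')$ minus its translate by $h$, which is zero in $\mathcal P$. We obtain a homomorphism $\Lambda^2G\to\mathcal P$, which we write as $[\,\cdot\,]$.

An element of $\Lambda^2G$ that satisfies the Plücker relation $p_{12}p_{34}-p_{13}p_{24}+p_{14}p_{23}=0$ has the form $g\wedge h$ with $g,h\in G$. If its area $g\times h$ is zero, so is its class. In the basis $1,i,w,iw$, put

$$\mathsf X_1=1\wedge i,\quad \mathsf X_2=w\wedge iw,\qquad \mathsf Y_1=1\wedge iw,\quad \mathsf Y_2=w\wedge i,\qquad \mathsf Z_1=1\wedge w,\quad \mathsf Z_2=i\wedge iw.$$

The three pairs have areas $1$, $\cos\theta$ and $\sin\theta$. Each of the eight elements $\gamma\mathsf X_j+\alpha\mathsf Y_k+\beta\mathsf Z_l$ has area zero. Each also satisfies the Plücker relation, since every product in that relation has a zero factor. Taking differences gives

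$$\gamma[\mathsf X_1-\mathsf X_2]=\alpha[\mathsf Y_1-\mathsf Y_2]=\beta[\mathsf Z_1-\mathsf Z_2]=0 .$$

The following two elements also have area zero:

$$(1+w)\wedge(i-iw)=\mathsf X_1-\mathsf X_2-\mathsf Y_1+\mathsf Y_2,\qquad(1+iw)\wedge(i+w)=\mathsf X_1-\mathsf X_2+\mathsf Z_1-\mathsf Z_2 .$$

Hence $\alpha$, $\beta$ and $\gamma$ all annihilate $[\mathsf X_1-\mathsf X_2]$, and this class is zero. With $D=[0,1]^2$, there are therefore finitely many polygons $C_k$ and vectors $g_k\in G$ such that

$$1_D+\sum_k1_{C_k+g_k}=1_{wD}+\sum_k1_{C_k}.\tag{7}$$

**Cancellation.** Write $A\sim B$ if $A$ and $B$ can be cut into finitely many polygons that match under translations from $G$. Cutting along all edges in (7) gives $D\sqcup C\sim wD\sqcup C$, where $C$ is a union of far-apart $G$-translates of the $C_k$.

Cut $C$ into parts of area below $\frac12$ and remove them one at a time. It then suffices to show that $A\sqcup C\sim B\sqcup C$ and $|C|<|A|/2$ imply $A\sim B$.

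The set $Z=A\sqcup C$ contains some $C'\sim C$ with $Z\setminus C'\sim B$. The set $Z\setminus(C\cup C')$ has area greater than $|C|$, so it contains some $C''\sim C$. To see this, cover $C$ by small grid squares, and find equally many disjoint, slightly larger squares in $Z\setminus(C\cup C')$. Since $G$ is dense, each small square can be moved into a larger one. Exchanging disjoint equivalent subsets now gives

$$A=Z\setminus C\ \sim\ Z\setminus C''\ \sim\ Z\setminus C'\ \sim\ B.$$

**The window.** We have shown that $D\sim wD$. So there are polygonal partitions $D=\bigsqcup D_k$ and $wD=\bigsqcup(D_k+\lambda_k+\mu_k)$, with $\lambda_k\in L$ and $\mu_k\in M$. The set $\bigcup(D_k+\lambda_k)$ tiles with both lattices. ∎

### F. Proof of Theorem 4

Let $\omega=e^{2\pi i/3}$ and $0<|h|\le1$. Put $f=1_{E+h}-1_E$ and $\delta=\int|f|>0$. The function $f$ is supported in $|x|\le R$, and $\int\bar xf(x)\,dx=\bar h$. For $j=0,1,2$, it sums to zero over almost every coset of $\omega^j\mathbb Z[i]$. Hence $\hat f$ vanishes on each of these three lattices.

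**An exact identity.** The lattice

$$\Gamma=\{(m+\omega n,\ m+\bar\omega n):m,n\in\mathbb Z[i]\}\subset\mathbb C^2$$

has covolume 3. It contains the subgroups $\Gamma_j=\{(\lambda,\omega^j\lambda):\lambda\in\omega^j\mathbb Z[i]\}$. Define

$$H(x,y)=\frac{x^2}{y^3-x^3}=\frac13\sum_{j=0}^2\frac{\omega^j}{y-\omega^jx}.\tag{8}$$

By scaling, $\int|H(x,y)|\,dy$ is a finite constant times $|x|$. So $F(x,y)=f(x)H(x,y)$ is integrable on $\mathbb C^2$. We claim that

$$\sum_{(x,y)\in v+\Gamma}f(x)H(x,y)=-\frac\pi3\,\bar h\quad\text{for almost every }v\in\mathbb C^2/\Gamma .\tag{9}$$

The Fourier coefficients of the left side are $\hat F(\xi,\eta)/3$, for $(\xi,\eta)$ in the dual lattice of $\Gamma$. Pairing such a point with $\Gamma_j$ shows that $\xi+\bar\omega^j\eta\in\omega^j\mathbb Z[i]$ for each $j$.

Suppose $\eta\ne0$. The Fourier transform of $1/y$ is $1/(i\eta)$, so

$$\hat F(\xi,\eta)=\frac1{3i\eta}\sum_j\omega^j\hat f(\xi+\bar\omega^j\eta)=0 .$$

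If $\eta=0$, then $\xi\in\mathbb Z[i]\cap\omega\mathbb Z[i]=\{0\}$. For $|a|<s$ we have $\int_{|y|<s}(y-a)^{-1}dy=-\pi\bar a$. By (8), this gives $\int H(x,y)\,dy=-\pi\bar x$, and so $\hat F(0,0)=-\pi\bar h$. This proves (9).

**Finite clusters contribute nothing.** Let $Z_v=\{(x,y)\in v+\Gamma:f(x)\ne0\}$. Join two of its points if their difference lies in some $\Gamma_j$. Neighbors satisfy $|y-y'|=|x-x'|\le2R$.

For almost every $v$, the series (9) converges absolutely, no denominator vanishes, and $f$ sums to zero on every coset of every $\Gamma_j$ in $v+\Gamma$. The $j$-th fraction in (8) is constant on each coset of $\Gamma_j$. The points of $Z_v$ in such a coset all belong to one component of the graph. Hence every finite component contributes zero to (9).

**Infinite clusters leave large holes.** Put $\rho=1/(9\pi R\delta)$. If $\rho<2R$, then $\delta>1/(18\pi R^2)$ and (2) holds. So assume $\rho\ge2R$, and define

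$$N(v)=\#\{(x,y)\in Z_v:|y|\le2\rho\},\qquad V(v)=\sum_{(x,y)\in Z_v,\ |y|>\rho}|y|^{-3}.$$

Their means over $\mathbb C^2/\Gamma$ are $4\pi\rho^2\delta/3$ and $2\pi\delta/(3\rho)$. By Markov's inequality, a set of $v$ of positive measure satisfies both

$$N(v)\le4\pi\rho^2\delta<\frac\rho{2R},\qquad V(v)\le\frac{2\pi\delta}\rho=18\pi^2R\delta^2 .$$

Fix such a $v$ outside the exceptional null sets.

An infinite component is unbounded in $y$, because $Z_v$ is discrete and $|x|\le R$. If it had a point with $|y|\le\rho$, a simple path from that point to $|y|>2\rho$ would contain more than $\rho/(2R)$ points counted by $N(v)$. This is impossible.

So all points of infinite components have $|y|>\rho\ge2R$, and there $|H|\le\frac87R^2|y|^{-3}$. Now (9) gives

$$\frac\pi3|h|\le\frac87R^2\cdot18\pi^2R\delta^2,\qquad\text{so}\qquad|h|\le196R^3\delta^2 .$$

Since $R\ge1$, this implies (2).

Finally, $E\triangle(E+h)$ lies in the closed $|h|$-neighborhood of $\partial E$. That neighborhood therefore has area at least a constant times $|h|^{1/2}$, which is the dimension bound. ∎

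### G. Proof of Theorem 5

Let $E^{(p)}=p^{-1}(K_p+Q)$. This is a window. For a regular family, these windows lie in a fixed disk and have bounded perimeters. With $\operatorname{sinc}s=\sin(\pi s)/(\pi s)$,

$$\kappa_{E^{(p)}}(x)=\kappa_{K_p}(x)\operatorname{sinc}(x_1/p)\operatorname{sinc}(x_2/p).\tag{10}$$

(a) Here $E^{(p)}=Q$, so $\kappa_{K_p}\to\kappa_Q$ pointwise. Apply Fatou's lemma and the value of (1) for the square.

(b) The family is regular because $\partial E_8$ is a finite union of segments. The sets $E^{(p)}$ and $E_8$ differ only within distance $1/p$ of $\partial E_8$. By Theorem 1, the function $N_\theta$ of $E^{(p)}$ therefore equals 1 outside a set of area $O(1/p)$, and it is bounded uniformly in $p$. So (1) is $O(1/p)$ for $E^{(p)}$. For $|x|\le p/2$, each sinc factor in (10) is at least $2/\pi$. Hence $\mathcal E_\theta(K_p)=O(1/p)$.

(c) Suppose that the maximum tends to zero along a subsequence. By (F4), a further subsequence of the $E^{(p)}$ converges in $L^1$ to a window $E$ of finite perimeter. By (10), $\kappa_E(x)=\lim\kappa_{K_p}(x)=0$ for every $j$ and every nonzero $x\in L_{2\pi j/t}$. Thus $E$ is alias-free at all multiples of $2\pi/t$, contradicting Corollary 1. ∎
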